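\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\RB}{\mathsf{R}_{\mathsf{B}}}
\newcommand{\ce}{c_{\mathsf{e}}}
\newcommand{\cd}{c_{\mathsf{d}}}
\newcommand{\be}{b_{\mathsf{e}}}
\newcommand{\bd}{b_{\mathsf{d}}}
\newcommand{\Cd}{C_{\mathsf{d}}}
\newcommand{\Bd}{B_{\mathsf{d}}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Single-Letter Formula for the Mismatched Distortion-Rate Function with a Catalyst Source}
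\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Lapidoth's mismatched distortion-rate problem, the encoder picks the codeword that is best for a cost function of its own. We ask how much rate such a problem adds when it is coded jointly with a second, independent problem. This second problem, the catalyst, must be served better than its share of the rate would allow on its own. For every finite memoryless source, all cost functions and every positive rate, we determine the best performance over all catalysts, and the answer is single-letter. Draw at random a mechanism that is strictly truthful for the encoder. The rate is the mutual information between the source and the outcome of this hidden mechanism. For deterministic decoders, the formula is a finite convex program. For stochastic decoders, it has an auxiliary variable whose cardinality we do not bound. The main step is to build a catalyst on which incentives make vector quantization almost useless. One sequence of catalysts serves all problems with rational data. The formula is also a converse bound for the problem without a catalyst, where it is not tight in general. Finally, we show that the formula announced for that problem by Le Treust and Tomala is incorrect.
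\end{abstract}

\section{Introduction}

Lapidoth \cite{Lapidoth97} introduced a variant of Shannon's distortion-rate problem \cite{Shannon59} in which the codebook is designed for one cost function and searched with another. He gave a random coding bound and a multi-letter characterization. Le Treust and Tomala \cite{LT24,LT25} read the problem as mechanism design under a communication constraint: the decoder commits to a menu, and a privately informed encoder chooses from it.

Jackson and Sonnenschein \cite{JS07} showed that incentive constraints are relaxed when many independent copies of a decision are linked, because quotas can then replace money. Block coding performs this linking, but only between copies of the same problem. An agent who reports on one matter usually reports on others as well. In Shannon's theory this is irrelevant, since the rates of independent problems add up. With mismatch, the encoder's stakes in one problem affect what it reveals about the other. We therefore study the least \emph{additional} rate that a problem requires when it is linked to another one, as in Fig.~\ref{fig:Problem}. This quantity is modeled on the potential capacities of Winter and Yang \cite{WinterYang16}, and the word catalyst comes from entanglement theory \cite{JonathanPlenio99}.

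\begin{figure}[ht!]
\centering
\begin{tikzpicture}[scale=0.85,>=stealth]
\draw[thick,->] (0,0.9) -- node[above]{$U^n$} (1.1,0.9);
\draw[thick,->] (0,0.3) -- node[below]{$S^n$} (1.1,0.3);
\draw[thick] (1.1,0) rectangle (2.3,1.2);
\draw[thick,->] (2.3,0.6) -- node[above]{rate $\sR+\RB$} (6.1,0.6);
\draw[thick] (6.1,0) rectangle (7.3,1.2);
\draw[thick,->] (7.3,0.9) -- node[above]{$V^n$} (8.4,0.9);
\draw[thick,->] (7.3,0.3) -- node[below]{$Y^n$} (8.4,0.3);
\draw (1.7,0.6) node {$\sigma$};
\draw (6.7,0.6) node {$\tau$};
\draw (1.7,1.55) node {$\ce+\be$};
\draw (6.7,1.55) node {$\cd,\ \bd$};
\end{tikzpicture}
\caption{The source $U^n$ is coded jointly with an independent catalyst $S^n$.}\label{fig:Problem}
\end{figure}

For the problem without a catalyst, Kanabar and Scarlett \cite{KanabarScarlett24} improve on Lapidoth's bound with multi-user ensembles, and \cite{LT24} gives a single-letter converse; see \cite{ScarlettEtAl20} for a survey. The preprint \cite{LT25} states that the convexification of Lapidoth's bound is the exact answer. Its converse has a gap. The distribution in \cite[eq.~(31)]{LT25} makes one auxiliary variable independent of the others, although all of them contain the message, so the deviation built from it need not be a probability distribution. We show that the stated formula fails on Lapidoth's parallel source. For a single decision, the communication overhead due to incentives is studied by Fadel and Segal \cite{FadelSegal09}.

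We prove a single-letter formula for the problem with a catalyst. The converse comes from examining one coordinate of a best response, as proposed in \cite{LT25}. All the other coordinates act on it as random transfers, known to the encoder and hidden from the decoder. The test channel is thus a random utility model \cite{McFadden74}, or equivalently a mixture of truthful mechanisms as in \cite{NisanRonen01}. Our main result is that every such test channel is achievable, at an additional rate equal to its mutual information. It follows that no converse bound that stays valid in the presence of an independent source can be stronger. The formula does not describe the function without a catalyst, whose rate can be larger by any factor.

In the achievability proof, the catalyst source supplies the hidden transfers. The joint code sends the chosen option $W$ at rate $H(W)$, and the catalyst accounts for $H(W|U)$ of these bits, as in bits-back coding \cite{HintonVanCamp93}. The difficulty is to show that the catalyst alone needs that many bits, which can be far more than Shannon's bound. We do so by proving that any code for the catalyst that is not essentially a scalar quantizer gives the encoder a profitable deviation.

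\section{System Model}

All alphabets are finite, all sources are memoryless with full support, and logarithms are in base two. We write $\Delta(\cdot)$ for the set of probability distributions, $h$ for the binary entropy and $e_w$ for the unit vectors. A \emph{problem} consists of a source $\PP_U\in\Delta(\mc{U})$ and two cost functions $\ce,\cd:\mc{U}\times\mc{V}\to\R$.

\begin{definition}\label{def:Code}
At length $n$ and rate $\sR\geq0$, let $\mc{M}=\{1,\ldots,2^{\lfloor n\sR\rfloor}\}$. An encoding function $\sigma:\mc{U}^n\to\Delta(\mc{M})$ and a decoding function $\tau:\mc{M}\to\Delta(\mc{V}^n)$ yield the cost
\begin{align}
\ce^n(\sigma,\tau)=\frac1n\sum_{t=1}^n\E\big[\ce(U_t,V_t)\big],
\end{align}
and likewise $\cd^n(\sigma,\tau)$. With $\mathsf{BR}(\tau)=\argmin_\sigma\ce^n(\sigma,\tau)$, the mismatched distortion-rate function is
\begin{align}
\Cd^\star(\sR)=\inf_{n,\tau}\ \max_{\sigma\in\mathsf{BR}(\tau)}\cd^n(\sigma,\tau).
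\end{align}
\end{definition}

This is the \emph{stochastic model} of \cite{LT25}. In the \emph{deterministic model}, every decoding function in this paper is required to be deterministic. Our statements hold in both models unless we say otherwise.

\begin{definition}\label{def:Catalyst}
A \emph{catalyst} is a problem $\sB=(\PP_S,\be,\bd)$ on alphabets $\mc{S},\mc{Y}$, together with a rate $\RB\geq0$. Let $\Bd^\star$ be its mismatched distortion-rate function. In the \emph{joint problem}, the source is $\PP_U\otimes\PP_S$, the output is $(V,Y)$, and the encoder's cost is $\ce(u,v)+\be(s,y)$. A joint decoding function $\tau$ of rate $\sR+\RB$ is \emph{admissible} if
\begin{align}
\bd^n(\sigma,\tau)<\Bd^\star(\RB),\qquad\forall\sigma\in\mathsf{BR}(\tau).\label{eq:Admissible}
\end{align}
With the convention $\inf\emptyset=+\infty$, we set
\begin{align}
\Cd(\sR\,|\,\sB,\RB)&=\inf_{n,\ \tau\text{ admissible}}\ \max_{\sigma\in\mathsf{BR}(\tau)}\cd^n(\sigma,\tau),\\
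\Cd^{\mathrm{cat}}(\sR)&=\inf_{\sB,\RB}\ \Cd(\sR\,|\,\sB,\RB).
\end{align}
\end{definition}

The strict inequality in \eqref{eq:Admissible} prevents us from assigning to the catalyst any rate that it does not need.

\begin{definition}\label{def:Scheme}
Given a finite set $\mc{W}$ and a kernel $\QQ_{V|W}$, put $\ce(u,w)=\sum_v\QQ_{V|W}(v|w)\ce(u,v)$. A map $f:\mc{U}\to\mc{W}$ is \emph{strictly truthful} if there are transfers $\xi\in\R^{\mc{W}}$ such that, for all $u$ and all $w\neq f(u)$,
\begin{align}
\xi_{f(u)}-\ce\big(u,f(u)\big)>\xi_w-\ce(u,w).\label{eq:Truthful}
\end{align}
A \emph{scheme} consists of $\mc{W}$, $\QQ_{V|W}$ and a random strictly truthful map $F$ independent of $U$. It produces $W=F(U)$ and $V\sim\QQ_{V|W}(\cdot|W)$. In the deterministic model, $\QQ_{V|W}$ must be deterministic.
\end{definition}

\begin{theorem}\label{theo:main}
For every problem and every $\sR>0$,
\begin{align}
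\Cd^{\mathrm{cat}}(\sR)=C^\circ(\sR):=\inf_{\substack{\text{schemes}\\ I(U;W)\leq\sR}}\E\big[\cd(U,V)\big].\label{eq:Main}
\end{align}
Moreover, $\Cd^\star(\sR)\geq C^\circ(\sR)$. In the deterministic model,
\begin{align}
C^\circ(\sR)=\min_{\QQ_{V|U}\in\mathbb{T},\ I(U;V)\leq\sR}\E\big[\cd(U,V)\big],\label{eq:MainDet}
\end{align}
where the polytope $\mathbb{T}$ is the convex hull of the strictly truthful maps from $\mc{U}$ to $\mc{V}$.
\end{theorem}

To obtain \eqref{eq:MainDet} from \eqref{eq:Main}, let $V=\varphi(W)$. If $f$ is strictly truthful, so is $\varphi\circ f$, with the transfer $\max\{\xi_w:\varphi(w)=v\}$ on $v$, and a very negative transfer outside the range of $\varphi$. Since $I(U;V)\leq I(U;W)$, we may take $W=V$.

For example, let $\mc{U},\mc{V}\subset\R$ and $\ce(u,v)=(u+\beta-v)^2$, with any bias $\beta$. The strictly truthful maps from $\mc{U}$ to $\mc{V}$ are the nondecreasing ones. So \eqref{eq:MainDet} is Shannon's formula with one more constraint: $V$ must be stochastically increasing in $U$.

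The catalyst need not be tailored to a single problem.

\begin{theorem}\label{theo:universal}
Fix a countable family of problems, such as all problems with rational data. There is a sequence of catalysts $(\sB_j,\sR_j)$ such that, for every problem in the family and every $\sR>0$,
\begin{align}
\lim_{j\to\infty}\Cd(\sR\,|\,\sB_j,\sR_j)=C^\circ(\sR).
\end{align}
\end{theorem}

We now compare $C^\circ$ with other functions. A rule $\QQ_{V|U}$ is \emph{truthful} if some transfers make it weakly optimal for every $u$ to report $u$; see \cite{Rochet87}. Let $\underline{C}(\sR)$ be the least decoder cost of a truthful rule with $I(U;V)\leq\sR$. This bound combines Shannon's constraint with the usual incentive constraints. An average of truthful rules is truthful, so $\underline{C}\leq C^\circ\leq\Cd^\star$. Both gaps can be arbitrarily large in rate.

\begin{proposition}\label{prop:Gaps}
Let $K\geq1$.
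\begin{enumerate}
\item There are a problem with $|\mc{V}|=2$ and a rate $\sR>0$ such that $C^\circ(\sR)<\Cd^\star(K\sR)$.
\item In the stochastic model, there is a problem with $|\mc{V}|=3$ such that $\underline{C}(\log3)<C^\circ(K)$.
\item There is a problem with $|\mc{U}|=|\mc{V}|=4$ for which $\Cd^\star(1)$ is strictly below the formula of \cite[Theorem~1]{LT25}.
\end{enumerate}
\end{proposition}

Sec.~\ref{sec:Converse} proves the converse. Sec.~\ref{sec:Achievability} proves achievability and Theorem~\ref{theo:universal}, and Sec.~\ref{sec:Gaps} proves Proposition~\ref{prop:Gaps}.

\section{Converse Proof of Theorem~\ref{theo:main}}\label{sec:Converse}

\subsection{Identification of the hidden mechanism}

Fix a catalyst and an admissible $\tau$ of length $n$. Let $\ce(u^n,m)$, $\be(s^n,m)$ and $\bd(s^n,m)$ be the expected total costs when $m$ is sent. Consider the best response that breaks ties first toward the largest $\bd(s^n,m)$, and then toward the smallest index. For small $\eta>0$, its message $M$ is the unique minimizer of
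\begin{align}
\ce(U^n,m)+\be(S^n,m)-\eta\,\bd(S^n,m)+\eta^2m.\label{eq:Lexico}
\end{align}

Let $J$ be independent and uniform on $\{1,\ldots,n\}$. Put $U=U_J$ and $W=(J,M)$, and let $\QQ_{V|W}(\cdot|t,m)$ be the law of $V_t$ under $\tau(\cdot|m)$. Let $F(u)$ be the value of $W$ when $U_J$ is replaced by $u$. The map $F$ is determined by $J$, $(U_t)_{t\neq J}$ and $S^n$, so it is independent of $U$.

The expression \eqref{eq:Lexico} equals $\ce(U,(J,m))$ plus a term that does not involve $U$. Take minus this term as the transfer on $(J,m)$, and a very negative transfer on $(t,m)$ for $t\neq J$. This shows that $F$ is strictly truthful. We have built a scheme whose decoder cost is that of a best response to $\tau$. Since the source is memoryless,
\begin{align}
nI(U;W)&=\sum_{t=1}^nI(U_t;M)\leq I(U^n;M)\label{eq:Rate1}\\
&\leq n(\sR+\RB)-H(M|U^n).
\end{align}
We show below that $H(M|U^n)\geq n\RB$. Hence $\Cd(\sR|\sB,\RB)\geq C^\circ(\sR)$ for every catalyst. Without a catalyst, the same construction and $I(U^n;M)\leq n\sR$ in \eqref{eq:Rate1} give $\Cd^\star(\sR)\geq C^\circ(\sR)$.

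\subsection{Rate used by the catalyst}

The next lemma is the quota device of \cite{JS07}, with a count of the codewords.

\begin{lemma}\label{lemma:Quota}
Let $S$ and $T$ be independent finite random variables, and let $a(s,m)$ and $p(t,m)$ be real numbers, for $m$ in a finite set $\mc{M}$. Let
\begin{align}
O(s,t)=\argmin_m\big\{a(s,m)+p(t,m)\big\},
\end{align}
and let $M=\phi(S,T)$ with $\phi(s,t)\in O(s,t)$. There are sequences $t^\ell$ whose types tend to $\PP_T$, and codebooks $\mc{C}_\ell\subset\mc{M}^\ell$ with $\log|\mc{C}_\ell|\leq\ell H(M|T)+o(\ell)$, with the following property. If $S^\ell$ is i.i.d.\ and $M^\ell$ minimizes $\sum_ia(S_i,m_i)$ over $\mc{C}_\ell$, then the expected number of indices with $M_i\notin O(S_i,t_i)$ is $o(\ell)$, uniformly over tie-breaking rules.
\end{lemma}

\begin{proof}
Choose joint types that tend to $\PP_{TM}$. Let $\mc{C}_\ell$ contain all $m^\ell$ that have the chosen joint type with a fixed $t^\ell$. The size bound is the usual one for a conditional type class. The sum $\sum_ip(t_i,m_i)$ is constant on $\mc{C}_\ell$. So $M^\ell$ also minimizes the regret, defined as the sum over $i$ of the excess of $a(S_i,m_i)+p(t_i,m_i)$ over its minimum.

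The sequence $(\phi(S_i,t_i))_i$ has zero regret. By the law of large numbers, its expected Hamming distance to $\mc{C}_\ell$ is $o(\ell)$. Hence the expected regret of $M^\ell$ is $o(\ell)$. Each index with $M_i\notin O(S_i,t_i)$ contributes at least a fixed positive amount to the regret.
\end{proof}

Apply Lemma~\ref{lemma:Quota} with source $S^n$, with $T=U^n$, $a=\be$, $p=\ce$, and the message $M$ of \eqref{eq:Lexico}. Decode each of the $\ell$ entries of a codeword with the $\mc{Y}^n$-marginal of $\tau$. This gives codes for the catalyst alone, of length $n\ell$ and rate at most $\frac1nH(M|U^n)+o(1)$. Spare messages can repeat a codeword.

Since $M$ maximizes $\bd$ on $O(S^n,U^n)$, every best response to these codes has decoder cost at most $\frac1n\E[\bd(S^n,M)]+o(1)$. By \eqref{eq:Admissible}, this is below $\Bd^\star(\RB)$ for large $\ell$. Therefore $H(M|U^n)\geq n\RB$, which completes the converse.

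\section{Achievability Proof of Theorems~\ref{theo:main} and~\ref{theo:universal}}\label{sec:Achievability}

\subsection{Reduction to regular schemes}

Two source symbols $u,u'$ are \emph{equivalent} if $\ce(u,v)-\ce(u',v)$ does not depend on $v$. A strictly truthful map is constant on each equivalence class. A scheme is \emph{regular} if $|\mc{W}|\geq2$ and every strictly truthful map has positive probability. In the stochastic model, we also require
\begin{align}
\sum_{i=1}^j\big[\ce(u_i,w_i)-\ce(u_i,w_{i+1})\big]\neq0\label{eq:Generic}
\end{align}
whenever $j\in\{2,3\}$, the symbols $w_1,\ldots,w_j$ are distinct, $w_{j+1}=w_1$, and $u_1,\ldots,u_j$ are not all equivalent. Constant maps are strictly truthful, so a regular scheme has $H(W|U)>0$.

\begin{lemma}\label{lemma:Regular}
For $\sR>0$, $C^\circ(\sR)$ is the infimum of $\E[\cd(U,V)]$ over the regular schemes with $I(U;W)<\sR$.
\end{lemma}

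\begin{proof}
Take a scheme with $I(U;W)\leq\sR$. Replace $F$ by a constant map with a small probability. By convexity of mutual information, we now have $I(U;W)<\sR$. Add an unused symbol if $|\mc{W}|=1$.

In the stochastic model, the sum in \eqref{eq:Generic} is an affine function of $\QQ_{V|W}$. The coefficient of $\QQ_{V|W}(\cdot|w_i)$ is $\ce(u_i,\cdot)-\ce(u_{i-1},\cdot)$, with $u_0=u_j$, so this function is not constant. An arbitrarily small change of $\QQ_{V|W}$ therefore ensures \eqref{eq:Generic}, and it preserves the strict inequalities \eqref{eq:Truthful}.

Finally, mix the law of $F$ with a small multiple of the uniform law on all strictly truthful maps. These steps change the cost and the information arbitrarily little.
\end{proof}

\subsection{Construction of the catalyst}\label{sec:Construction}

Take $r$ regular schemes, possibly for different problems. Denote their variables by $U_i,F_i,W_i,V_i$, independent across $i$, and their costs by $c_{\mathsf{e},i},c_{\mathsf{d},i}$. Fix any $\RB$ with
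\begin{align}
0\leq\RB<\sR_0:=\sum_{i=1}^rH(W_i|U_i).
\end{align}

For a strictly truthful map $f$ of scheme $i$, the \emph{cell} of $f$ is the closure of the open set of $\xi\in\R^{\mc{W}_i}$ that satisfy \eqref{eq:Truthful}. The cells form a polyhedral subdivision of $\R^{\mc{W}_i}$. Choose $L$ larger than all the differences $|c_{\mathsf{e},i}(u,w)-c_{\mathsf{e},i}(u,w')|$, and so large that $(-L,L)^{\mc{W}_i}$ meets the relative interior of every nonempty face of every cell.

Let $k=\sum_i|\mc{W}_i|$ and identify $\R^k$ with $\prod_i\R^{\mc{W}_i}$. Let $X=(F_1,\ldots,F_r)$, with alphabet $\mc{X}$. For $x=(f_1,\ldots,f_r)$, let $K_x$ be the product of the cells of the $f_i$, intersected with $[-L,L]^k$. These polytopes subdivide the cube. Choose points $o_x$ and $\rho>0$ such that $o_x\pm\rho e_w$ is interior to $K_x$ for each of the $k$ coordinates $w$. Given $X=x$, draw $\Xi\in K_x$ as follows.
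\begin{itemize}
\item With probability $\frac12$, $\Xi$ is a uniform vertex of $K_x$.
\item Otherwise, $\Xi=o_x\pm\rho e_w$, with a uniform coordinate $w$ and a fair sign.
\end{itemize}

The catalyst source is $S=(X,\Xi)$, and its output alphabet is $\mc{Y}=\prod_i\mc{W}_i$. We identify $y\in\mc{Y}$ with its indicator vector in $\{0,1\}^k$. For $\gamma\in(0,1)$, the encoder's cost is
\begin{align}
\be\big((x,\xi),y\big)=-\big\langle(1-\gamma)\xi+\gamma o_x,\,y\big\rangle.\label{eq:be}
\end{align}
The point $(1-\gamma)\xi+\gamma o_x$ is interior to $K_x$. At a vertex, the encoder loses almost nothing by claiming a neighboring cell. At the other points, it has small private preferences that it will exploit if it can.

Let $\PP^*$ be the law of $(S,Y)$ when $Y=(F_i(U_i))_i$ and $(U_i)_i$ is independent of $S$. Put $g^*(x)=\E_{\PP^*}[Y|X=x]$. Let $\mathbb{K}_\gamma$ be the closure of the set of average laws $\frac1n\sum_t\PP_{S_tY_t}$, over all $n$, all decoding functions of rate $\RB$ for the catalyst alone, and all best responses. This set is convex, because codes and best responses can be concatenated.

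\begin{lemma}\label{lemma:Scalar}
Suppose that $\PP^*\in\mathbb{K}_\gamma$ for arbitrarily small $\gamma$. Then there is a random map $g$ on $\mc{X}$, independent of $X$, with values in the convex hull of $\mc{Y}$ (in $\mc{Y}$ itself in the deterministic model), such that
\begin{enumerate}
\item[(i)] $\E[g(x)]=g^*(x)$ for all $x$;
\item[(ii)] almost surely, there is a convex function on $[-L,L]^k$ that is affine with gradient $g(x)$ on each $K_x$;
\item[(iii)] $H(g(X)|g)\leq\RB$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lemma:Identify}
Any such random map that satisfies (i) and (ii) has $H(g(X)|g)\geq\sR_0$.
\end{lemma}

These lemmas are proved in Sec.~\ref{sec:ProofScalar} and Sec.~\ref{sec:ProofIdentify}. Since $\RB<\sR_0$, they show that $\PP^*\notin\mathbb{K}_\gamma$ for some $\gamma$, which we fix. A separating hyperplane gives a function $\bd:\mc{S}\times\mc{Y}\to\R$ with
\begin{align}
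\E_{\PP^*}[\bd]<\min_{\PP\in\mathbb{K}_\gamma}\E_{\PP}[\bd]\leq\Bd^\star(\RB).\label{eq:Separation}
\end{align}
The catalyst $(\sB,\RB)$ is now defined.

\subsection{The joint code}

Consider the joint problem formed by problem $i$ and this catalyst. Apply Lemma~\ref{lemma:Quota} with source $(U_i,S)$, with $T=(U_j)_{j\neq i}$, and with options $m=(w_1,\ldots,w_r)\in\mc{Y}$. Take
\begin{align}
a=c_{\mathsf{e},i}(u_i,w_i)+\be(s,m),\quad p=\sum_{j\neq i}c_{\mathsf{e},j}(u_j,w_j).
\end{align}
On the letter $m$, the decoder outputs $Y=m$ and draws $V$ from $w_i$ with the kernel of scheme $i$. Thus $a$ is the encoder's cost. By \eqref{eq:Truthful} and \eqref{eq:be}, the only minimizer of $a+p$ is $M=(F_j(U_j))_j$. The rate is
\begin{align}
H(M|T)&=H(W_i)+\sum_{j\neq i}H(W_j|U_j)\nonumber\\
&=I(U_i;W_i)+\sR_0.
\end{align}
Uniformly over best responses, the two decoder costs tend to $\E[c_{\mathsf{d},i}(U_i,V_i)]$ and $\E_{\PP^*}[\bd]$. By \eqref{eq:Separation}, the code is admissible for large $\ell$. So for problem $i$,
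\begin{align}
&\sR>I(U_i;W_i)+\sR_0-\RB\nonumber\\
&\quad\Longrightarrow\quad\Cd(\sR\,|\,\sB,\RB)\leq\E\big[c_{\mathsf{d},i}(U_i,V_i)\big].\label{eq:Achieve}
\end{align}

Take $r=1$ and $\RB$ close to $\sR_0$. Then \eqref{eq:Achieve} and Lemma~\ref{lemma:Regular} give $\Cd^{\mathrm{cat}}(\sR)\leq C^\circ(\sR)$, and Theorem~\ref{theo:main} is proved.

For Theorem~\ref{theo:universal}, choose for each problem in the family countably many regular schemes whose pairs (information, cost) are dense among those of all its regular schemes. Enumerate all the chosen schemes in one sequence. Build the $j$th catalyst from the first $j$ of them, with $\sR_0-\RB\leq1/j$. By \eqref{eq:Achieve} and Lemma~\ref{lemma:Regular}, the upper limit is at most $C^\circ(\sR)$. The converse gives the matching lower bound.

\subsection{Proof of Lemma~\ref{lemma:Scalar}}\label{sec:ProofScalar}

Take a sequence of codes of rate $\RB$ and of best responses, with $\gamma\to0$ and average laws tending to $\PP^*$. By repeating codes, we may assume $n\to\infty$. Let $q_t(m)\in[0,1]^k$ be the mean of $Y_t$ given the message $m$, and write $q_t=q_t(M)$. Let $\bar\xi(x)=\E[\Xi|X=x]$.

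Let $\tilde\Xi^n$ be any i.i.d.\ sequence with the law of $\Xi$, coupled in any way with $(X^n,M)$. Then
\begin{align}
\sum_t\E\langle\tilde\Xi_t,q_t\rangle&\leq\E\max_m\sum_t\langle\Xi_t,q_t(m)\rangle\label{eq:Width1}\\
&\leq\sum_t\E\langle\Xi_t,q_t\rangle+o(n)\label{eq:Width2}\\
&=\sum_t\E\langle\bar\xi(X_t),q_t\rangle+o(n).\label{eq:Width}
\end{align}
Here \eqref{eq:Width1} holds because $\tilde\Xi^n$ and $\Xi^n$ have the same law. Inequality \eqref{eq:Width2} holds because $M$ is a best response for \eqref{eq:be} and $\gamma\to0$. Equality \eqref{eq:Width} holds because $\Xi$ and $Y$ are independent given $X$ under $\PP^*$. The error terms do not depend on the coupling. We apply this bound to two couplings, both built one letter at a time as in \cite{Marton86}.

Given $(X^n,M)$, draw $Z_1,\ldots,Z_n\in\{0,1\}^k$ with all $nk$ bits independent and with $Z_t$ of mean $q_t$.

\subsubsection{A block of outputs depends only on its own inputs}

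We claim that, uniformly over $A\subset\{1,\ldots,n\}$,
\begin{align}
I(M;Z_A|X_A)=o(n).\label{eq:Local}
\end{align}
For $t\notin A$, draw $\tilde\Xi_t$ from $\PP_{\Xi|X}(\cdot|X_t)$ with fresh randomness. Put $N=(X_A,\tilde\Xi_{A^c})$. For $t\in A$, let $Z_{<t}=(Z_s)_{s\in A,s<t}$ and
\begin{align}
p_t=\E[Z_t|N,Z_{<t}]=\E[q_t|N,Z_{<t}].
\end{align}
For $t\in A$, draw $\tilde\Xi_t$ from $X_t$ as in Sec.~\ref{sec:Construction}, with one change: when the coordinate $w$ is selected, the sign has mean $Z_t(w)-p_t(w)$.

Given $N$, $Z_{<t}$ and the earlier $\tilde\Xi_s$, this sign is fair. So given $N$, the block $\tilde\Xi_A$ has law $\prod_{t\in A}\PP_{\Xi|X}(\cdot|X_t)$, and the whole sequence $\tilde\Xi^n$ is i.i.d.

The quantity $\E\langle\tilde\Xi_t-\bar\xi(X_t),q_t\rangle$ is zero for $t\notin A$. For $t\in A$, it equals
\begin{align}
\frac{\rho}{2k}\,\E\langle Z_t-p_t,q_t\rangle=\frac{\rho}{2k}\,\E\|q_t-p_t\|^2.
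\end{align}
By \eqref{eq:Width}, $\sum_{t\in A}\E\|q_t-p_t\|^2=o(n)$. The chain rule, the bound $|h(a)-h(b)|\leq2\sqrt{|a-b|}$ and Jensen's inequality give
\begin{align}
I(M;Z_A|N)&\leq\sum_{t\in A}\sum_w\E\big[h(p_t(w))-h(q_t(w))\big]\nonumber\\
&=o(n).\label{eq:Local1}
\end{align}

It remains to remove $\tilde\Xi_{A^c}$ from the conditioning. Adjacent polytopes $K_x$ share a vertex, so the bipartite support graph of $(X,\Xi)$ is connected. For such a pair, Ahlswede and G\'acs \cite{AhlswedeGacs76} show that the channel $\PP_{\Xi|X}$ contracts the divergence from $\PP_X$ by a factor $\lambda<1$. Hence $I(\Xi;O)\leq\lambda I(X;O)$ for every Markov chain $O-X-\Xi$. This extends to i.i.d.\ blocks by the standard argument
\begin{align}
I(\Xi^m;O)&\leq\sum_iI(\Xi_i;O,X^{i-1})\nonumber\\
&\leq\lambda\sum_iI(X_i;O,X^{i-1})=\lambda I(X^m;O).
\end{align}
We use it on $A^c$ with $O=(X_A,Z_A)$. Since $Z_A$ is generated from $M$ alone, \eqref{eq:Local1} gives
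\begin{align}
I(M;Z_A|X_A)&=I(\tilde\Xi_{A^c};Z_A|X_A)+I(M;Z_A|N)\nonumber\\
&\leq\lambda I(X_{A^c};Z_A|X_A)+o(n)\nonumber\\
&\leq\lambda I(M;Z_A|X_A)+o(n).
\end{align}
As $\lambda<1$ is fixed, \eqref{eq:Local} follows.

\subsubsection{Random ordering}

We next reveal the coordinates in a random order, in the manner of \cite{Han78,Montanari08}. Relabel them by an independent uniform permutation $\Pi$, and define
\begin{align}
T_j&=(\Pi,X^{j-1},Z^{j-1}),\\
a_j&=I(M;Z_j|X_j,T_j),\qquad b_j=I(X_j;T_j).
\end{align}
We have $a_j=H(Z_j|X_j,T_j)-H(Z_j|M,\Pi)$. By symmetry, the second term does not depend on $j$ and the first is nonincreasing. So $a_j$ is nonincreasing, and $a_j\leq k$. By symmetry and the independence of the $X_j$,
\begin{align}
(n-j+1)\,b_j\leq I(X_j^n;T_j)\leq k(j-1).\label{eq:bj}
\end{align}
Expanding $H(X^m,Z^m|\Pi)$ by the chain rule gives, for all $m$,
\begin{align}
\sum_{j\leq m}(a_j-b_j)=I(M;Z^m|X^m,\Pi)\geq0.\label{eq:ab}
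\end{align}
By \eqref{eq:Local}, this quantity is $o(n)$.

Fix $\theta\in(0,1)$ and let $m=\lceil\theta n\rceil$. From \eqref{eq:bj} and \eqref{eq:ab}, $a_m\leq k\theta/(1-\theta)+o(1)$. Also $\frac1n\sum_ja_j\leq km/n+a_m$. Letting $\theta\to0$, and then using \eqref{eq:ab} with $m=n$, we get
\begin{align}
\frac1n\sum_{j=1}^nb_j\leq\frac1n\sum_{j=1}^na_j\longrightarrow0.\label{eq:Small}
\end{align}

\subsubsection{Passage to the limit}

Let $J$ be independent and uniform on $\{1,\ldots,n\}$. Put $T=(J,T_J)$, $X=X_J$, $q=q_J$ and
\begin{align}
g_T(x)=\E[q\,|\,T,X=x],
\end{align}
with a fixed value when the condition has probability zero. By \eqref{eq:Small} and Pinsker's inequality,
\begin{align}
\E\|\PP_{X|T}-\PP_X\|_1\to0,\qquad\E\|q-g_T(X)\|\to0.\label{eq:Pinsker}
\end{align}
So along a subsequence, $(g_T,X,q)$ converges in law to $(g,X,g(X))$, with $g$ independent of $X$. Every $x$ has positive probability, so $g$ takes its values in the required closed set. Property (i) holds because the average laws tend to $\PP^*$. Moreover,
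\begin{align}
I(X;g_T,q)&\leq I(X;T,M)=\frac1n\sum_jI(X_j;M,X^{j-1}|\Pi)\nonumber\\
&=\frac1nI(X^n;M)\leq\RB.
\end{align}
Mutual information is lower semicontinuous under weak convergence \cite{Posner75}, and $I(X;g,g(X))=H(g(X)|g)$. This proves (iii).

For (ii), let $\Phi(p,g)$ be the maximum of $\E\langle\Xi',g(X')\rangle$ over all couplings of $X'\sim p$ and $\Xi'\sim\PP_\Xi$. This function is continuous. For each $j$, draw $\tilde\Xi_j$ from $(T_j,X_j)$ with fresh randomness, using an optimal coupling for $\PP_{X_j|T_j}$ and $g_{(j,T_j)}$. Given $T_j$ and $\tilde\Xi^{j-1}$, the variable $\tilde\Xi_j$ has law $\PP_\Xi$. So the sequence is i.i.d.\ given $\Pi$, hence also in the original order. By \eqref{eq:Width},
\begin{align}
\E\,\Phi(\PP_{X|T},g_T)\leq\E\langle\bar\xi(X),g_T(X)\rangle+o(1).
\end{align}
By \eqref{eq:Pinsker}, in the limit $\E\,\Phi(\PP_X,g)\leq\E\langle\bar\xi(X),g(X)\rangle$. The right side is the average value of the particular coupling $\PP_{X\Xi}$. Therefore $\PP_{X\Xi}$ is an optimal coupling for almost every $g$.

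For such a $g$, linear programming duality gives numbers $\pi(x)$ such that, for all $(x,\xi)$ in the support of $\PP_{X\Xi}$, the symbol $x$ attains the maximum in
\begin{align}
\Gamma(\xi)=\max_{x'}\big\{\langle\xi,g(x')\rangle-\pi(x')\big\}.
\end{align}
The set of $\xi$ at which $x$ attains this maximum is convex. It contains the vertices of $K_x$, hence all of $K_x$. So $\Gamma$ is the function required in (ii). \hfill$\square$

\subsection{Proof of Lemma~\ref{lemma:Identify}}\label{sec:ProofIdentify}

By (ii), when $K_x$ and $K_{x'}$ share a facet, $g(x')-g(x)$ is a nonnegative multiple of the normal that points into $K_{x'}$. If $x$ and $x'$ differ by adjacent cells in factor $j$, this normal lies in $\R^{\mc{W}_j}$. So the $i$th component $g_i$ of $g$ depends only on $f_i$, and
\begin{align}
H(g(X)|g)=\sum_iH(g_i(F_i)|g_i).
\end{align}
Restricting the convex function to a slice shows that each $g_i$ satisfies (i) and (ii) for scheme $i$ alone. We may thus assume $r=1$ and drop the index. Then $g^*(f)=\E[e_{f(U)}]$. For the constant map $f\equiv w$, $g^*(f)=e_w$ is an extreme point, so
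\begin{align}
g(f)=e_w\quad\text{almost surely when }f\equiv w.\label{eq:Constant}
\end{align}

\subsubsection{Deterministic model}

The gradients are unit vectors, and by \eqref{eq:Constant} all of them occur. So the convex function is $\max_w\{\xi_w-\pi_w\}$ for a random $\pi\in\R^{\mc{W}}$. Fix $w_0$. For almost every $\xi$ in the cube with $\xi_{w_0}=0$, the coordinate $w_0$ of (i) reads
\begin{align}
&\Pr\big(\pi_w-\pi_{w_0}>\xi_w,\ \forall w\neq w_0\big)\nonumber\\
&\quad=\Pr\big(\ce(U,w)-\ce(U,w_0)>\xi_w,\ \forall w\neq w_0\big).
\end{align}
By inclusion and exclusion, the two vectors of differences give the same mass to almost every box in the cube. By the choice of $L$, the second vector lies in the interior of the cube. So they have the same law. Hence $g$ has the law of the map $f\mapsto e_{f(U)}$, and $H(g(F)|g)=H(W|U)$.

\subsubsection{Stochastic model}

We follow the jumps of $g$ across facets, as in the study of Minkowski summands \cite{Shephard63}. Merge equivalent source symbols. Say that $u$ has the \emph{tie} $\{a,b\}$ at $\xi$ if the distinct symbols $a$ and $b$ both maximize $\xi_w-\ce(u,w)$. The codimension of a face is the rank of the vectors $e_a-e_b$, over the ties in its relative interior.

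By \eqref{eq:Generic} with $j=2$, two source symbols never have the same tie at the same point. So each facet belongs to one symbol $u$ and one tie $\{a,b\}$. On crossing it from $a$ to $b$, the map $g$ jumps by $\alpha(e_b-e_a)$, for some weight $\alpha\geq0$. The jumps around a face of codimension two add up to zero. By \eqref{eq:Generic} with $j=3$, such a face is of one of two kinds.
\begin{itemize}
\item One symbol $u$ has three maximizers $a,b,c$. Three facets meet there, and $\alpha(e_b-e_a)+\alpha'(e_c-e_b)+\alpha''(e_a-e_c)=0$ forces $\alpha=\alpha'=\alpha''$.
\item Two symbols have two different ties. Two hyperplanes with independent normals cross there, so the two facets in each hyperplane have equal weights.
\end{itemize}
The facets of a given $u$ are connected through faces of codimension two. Indeed, the set where $u$ has the tie $\{a,b\}$ is a convex polyhedron of codimension one, and it meets the corresponding set for $\{a,c\}$ in codimension two. So all the facets of $u$ have the same weight $\alpha_u$, and $g(f)-\sum_u\alpha_ue_{f(u)}$ does not depend on $f$. Applying \eqref{eq:Constant} to two values of $w$ gives
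\begin{align}
g(f)=\sum_u\alpha_ue_{f(u)},\qquad\sum_u\alpha_u=1.
\end{align}
Comparing the jumps on both sides of (i) gives $\E[\alpha_u]=\PP_U(u)$.

Suppose that $g(f)=g(f')$, and take $\xi,\xi'$ interior to the cells of $f,f'$. Then
\begin{align}
0=\sum_u\alpha_u\big\langle\xi-\xi',\,e_{f(u)}-e_{f'(u)}\big\rangle.
\end{align}
By \eqref{eq:Truthful}, the inner product is positive whenever $f(u)\neq f'(u)$. So $g(F)$ determines $F(u)$ for each $u$ with $\alpha_u>0$. For fixed $g$, this gives $H(g(F))\geq\sum_u\alpha_uH(F(u))$. Taking expectations, we get
\begin{align}
H(g(F)|g)\geq\sum_u\PP_U(u)H(F(u))=H(W|U),
\end{align}
as required. \hfill$\square$

\section{Proof of Proposition~\ref{prop:Gaps}}\label{sec:Gaps}

\subsection{A catalyst can divide the rate by any factor}

Let $U\in\{-1,0,1\}$ have probabilities $\frac{1-\varepsilon}2,\varepsilon,\frac{1-\varepsilon}2$. Let $V=W\in\{0,1\}$ and $\ce(u,w)=uw$, so that \eqref{eq:Generic} holds. The strictly truthful maps are the four nonincreasing ones. If $F$ is uniform on the two nonconstant maps, then $H(W|U)=\varepsilon$ and $I(F;W)=1-h(\frac{1+\varepsilon}2)\leq\varepsilon^2$. A small perturbation gives a regular scheme with $H(W|U)>\varepsilon/2$ and $I(F;W)<2\varepsilon^2$.

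Build its catalyst $\sB$ with $\RB=\varepsilon/2$, and now regard $\sB$ as the main problem. For each $u$, the map $(f,\xi)\mapsto f(u)$ is strictly truthful for $\be$, with transfers $-\ce(u,\cdot)$. Drawing $u$ from $\PP_U$ gives a scheme for $\sB$ with law $\PP^*$ and information $I(F;W)$. By \eqref{eq:Separation}, the function $C^\circ$ of $\sB$ satisfies $C^\circ(2\varepsilon^2)<\Bd^\star(\varepsilon/2)$. Take $\varepsilon=1/(4K)$.

\subsection{Three outputs can require the whole source}

The example uses a type-dependent outside option, as in \cite{Jullien00}. Let $U$ be uniform on $\{0,\ldots,N\}$ with $\log(N+1)>K$, and let $\psi(u)=u(u-1)/(2N)$. The three outputs give the encoder the costs $0$, $-u$ and $-\psi(u)$. A rule gives the last two the probabilities $a_u$ and $b_u$.

For a truthful rule, add the constraints that $i-1$ does not report $i$, for $i=1,\ldots,u$, and that $u$ does not report $0$. The transfers cancel, and we get
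\begin{align}
s_u:=\sum_{i=1}^u\Big(a_i+\frac{i-1}{N}\,b_i\Big)-ua_0-\psi(u)b_0\geq0.
\end{align}
The quantity $1-b_0+\sum_{u\geq1}(b_u+s_u)$ is affine in the rule, so it equals $\E[\cd(U,V)]$ for some $\cd$. It is nonnegative on truthful rules. It vanishes there only if $b_0=1$ and $(a_u,b_u)=(\frac{u-1}N,0)$ for $u\geq1$. By convexity of $\psi$, this rule is truthful, with transfers that leave $u$ the net payoff $\psi(u)$. Since $I(U;V)\leq\log3$, we have $\underline{C}(\log3)=0$.

In any scheme, the random rule $u\mapsto\QQ_{V|W}(\cdot|F(u))$ is truthful. If the cost tends to zero along a sequence of schemes, this random rule converges in probability to the rule above, whose $N+1$ lotteries are distinct. Then $U$ can be recovered from $W$ with vanishing error, so $I(U;W)\to\log(N+1)$. Hence $C^\circ(K)>0$.

\subsection{The convexified bound of Lapidoth is not tight}

We use the parallel source of \cite{Lapidoth97,KanabarScarlett24}, and check that auxiliary variables and time-sharing do not close the gap. Let $U=(U',U'')$ be uniform on $\{0,1\}^2$, let $V=(V',V'')$, and let $d',d''$ be the Hamming distortions of the two components. Put $\ce=d'+d''/5$ and $\cd=(d'+d'')/2$. Let $\delta=h^{-1}(1/2)>0.11$. A product of two Shannon codes gives $\Cd^\star(1)\leq\delta$.

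The function convexified in \cite{LT25} is $C(\sR)=\inf_{\QQ_{WV}}\max\E[\cd]$. The maximum is over the couplings of $\PP_U$ and $\QQ_W$ that minimize $\E[\ce]$ subject to $I(U;W)\leq\sR$. The function $C$ lies above Shannon's function for $\cd$, which is strictly convex on $[0,2]$ and equals $\delta$ at $1$.

Suppose that the convexification of $C$ is at most $\delta$ at $1$. Then there are rates $\sR_j\to1$ and encoder-optimal couplings with $\E[\cd]\to\delta$. The law of $(U,V)$ tends to the unique optimal test channel, made of two independent binary symmetric channels with crossover $\delta$. So $\E[\ce]\to1.2\,\delta>0.13$ and $I(U;W|V)\to0$. It follows that, with probability tending to one, $V'$ equals the most likely value $\varphi(W)$ of $U'$ given $W$. In particular, $\varphi(W)$ is asymptotically uniform.

The encoder can instead couple $U'$ maximally with $\varphi(W)$, resample it with a vanishing probability to meet the rate $\sR_j$, and draw $U''$ independently. Its cost then tends to $0.1$, which contradicts optimality. \hfill$\square$

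\end{document}
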